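# The Number of Steps in the Solution Paths of Regularized Score Matching and the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized score matching estimates a graphical model by minimizing a quadratic loss under an $\ell_1$ penalty. Its solution path can therefore be followed exactly, one change of the active set at a time. We study how many steps this takes. For $n$ observations of $m$ Gaussian variables whose covariance matrix has condition number $\kappa$, the path for one node has at most $\sqrt{\kappa\, n\min(n,m)}$ steps in expectation, up to logarithmic factors. No sparsity or irrepresentability condition is needed. This path is a lasso path, so the LARS-lasso algorithm takes a nearly linear number of steps on every well-conditioned high-dimensional Gaussian model. We show that the order in $n$ and $m$ is sharp. For the symmetric estimator with $n\ge 4m$, the positive definite part of the path has at most about $m^{3/2}n^{1/2}$ steps, and this order is also attained. We further find the optimal power of the noise level in the smoothed complexity of the lasso. Finally, slightly randomized penalty weights give short paths for arbitrary data and arbitrary exponential families.

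## 1. Introduction

Sparse *undirected graphical models* are usually estimated by adding an $\ell_1$ penalty to a loss function. The right amount of regularization is rarely known, so one would like to have the estimate for every value of the tuning parameter. If the loss is quadratic, this *solution path* is piecewise linear. It can then be computed by a homotopy method such as LARS-lasso (Osborne et al., 2000; Efron et al., 2004; Rosset and Zhu, 2007), in which each *step* adds a coordinate to the active set or removes one.

Lin, Drton and Shojaie (2016) brought this structure to graphical modeling through *regularized score matching*. The loss of Hyvärinen (2005) is quadratic in any continuous exponential family. It therefore yields piecewise linear paths for non-Gaussian models, and also for symmetric estimates of a Gaussian precision matrix. The operation count in their Appendix A is based on the size of the final active set. However, a coordinate may enter and leave many times, and the number of steps was not bounded.

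The same question arises for the lasso with $n$ observations and $p$ predictors. In practice the number of steps appears to be linear in the size of the problem (Efron et al., 2004; Rosset and Zhu, 2007). Donoho and Tsaig (2008) proved such a statement for very sparse noiseless signals and incoherent designs. In the worst case the path has $(3^p+1)/2$ pieces (Mairal and Yu, 2012); exponential examples for related complementarity problems appear in Fathi (1979). The work closest to ours is that of Li and Singer (2018). In the smoothed setting of Spielman and Teng (2004), with Gaussian perturbations of size $\sigma$ and $n\ge p$, they obtained a polynomial bound that grows like the sixth power of $p/\sigma$. We are not aware of an earlier nearly linear bound for the entire path under general Gaussian designs.

In this paper, we show that for well-conditioned Gaussian data the largest expected number of steps per node is

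$$\sqrt{n\min(n,m)},$$

up to logarithmic factors. In high dimensions this is the size of the final active set, which explains the behavior seen in practice. When $n$ is much larger than $m$, the path can be longer than the final active set by a factor of about $\sqrt{n/m}$. We prove corresponding bounds for the symmetric estimator. We also show that random penalty weights remove the extra factor.

The upper bounds treat steps as level crossings of random processes. For the lasso, the process belonging to a coordinate is built from the path with that coordinate deleted. The main task is to add up the crossing rates of all these different paths. For the symmetric estimator, all coordinates share the same randomness, and we use a Lyapunov equation to make the estimate itself the variable of integration.

Several of our tools have been used elsewhere. Taylor et al. (2016) apply the Kac–Rice formula to the first knot of a path. Zhou (2014) uses optimality conditions as a change of variables. Kelner and Spielman (2006) randomize the right-hand side of a linear program to shorten simplex paths. Our lower bound uses the folding idea of Ben-Tal and Nemirovski (2001), which Huiberts et al. (2023) applied to the smoothed simplex method.

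Section 2 introduces the paths, and Section 3 states the results. The proofs are in Section 4, and Section 5 discusses what remains open. Appendix A lists the random matrix bounds that we use.

### Notation

1. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse of $X$ is $X^+$, its $k$th column is $X_k$, and $\mathbf 1$ is a vector of ones.
2. For symmetric matrices, $\mathcal L_AB=\tfrac12(AB+BA)=\mathcal L_BA$. The eigenvalues of the operator $\mathcal L_A$ lie between the extreme eigenvalues of $A$. If $A$ is $m\times m$, then $\|\mathcal L_A\|_F\le\sqrt m\,\|A\|_F$.
3. The letter $C$ denotes an absolute constant that may change between occurrences. The standard normal density is $\varphi$.

## 2. Solution Paths

### 2.1. Regularized quadratic losses

Each estimator $\hat\theta^\lambda$ that we consider minimizes

$$\tfrac12\theta^T\Gamma\theta-g^T\theta+\lambda\sum_{k\in\mathcal E}w_k|\theta_k|,\tag{2.1}$$

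where $\Gamma\succeq0$ and $\mathcal E$ is the set of penalized coordinates. Unless stated otherwise, $w_k=1$. In terms of the *residual* $c=g-\Gamma\theta$, the KKT conditions are

$$c_k=0\ \ (k\notin\mathcal E),\qquad |c_k|\le\lambda w_k\ \text{ and }\ c_k\theta_k=\lambda w_k|\theta_k|\ \ (k\in\mathcal E).\tag{2.2}$$

Suppose the minimizer is unique for every $\lambda>0$. The *active set* $S$ consists of the unpenalized coordinates and the nonzero ones. Put $\bar w_k=w_k\operatorname{sign}(\hat\theta_k)$ for $k\in\mathcal E$, and $\bar w_k=0$ otherwise. As long as the active set does not change,

$$\frac{d}{d\lambda}\hat\theta^\lambda_S=-\Gamma_{SS}^{-1}\bar w_S.\tag{2.3}$$

For $k\in\mathcal E$, the set $\{\lambda:\hat\theta_k^\lambda\ne0\}$ is a finite union of disjoint open intervals. Each endpoint in $(0,\infty)$ of each interval counts as one *step*. A path with $N$ steps has at most $N+1$ linear pieces.

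**Lemma 1.** *Let $\theta^{(k)}$ minimize (2.1) subject to $\theta_k=0$, and let $c^{(k)}$ be its residual. Then $\hat\theta_k=0$ if and only if $|c^{(k)}_k|\le\lambda w_k$. In that case $\hat\theta=\theta^{(k)}$.*

*Proof.* The inequality is the only condition in (2.2) that $\theta^{(k)}$ might violate. The claim follows from uniqueness. ∎

For a pair $(\theta,c)$ satisfying (2.2), call $|\theta_k|+\lambda w_k-|c_k|$ the *margin* of $k\in\mathcal E$.

**Lemma 2.** *Let $\Gamma\succ0$, and let $\hat\theta$ minimize (2.1), with residual $\hat c$. Let $(\theta,c)$ be any pair satisfying (2.2), and put $\Delta=g-\Gamma\theta-c$. Then*

$$\|\hat\theta-\theta\|\le\|\Gamma^{-1}\|\,\|\Delta\|,\qquad \|\hat c-c\|\le(1+\|\Gamma\|\,\|\Gamma^{-1}\|)\,\|\Delta\|.$$

*If $k\in\mathcal E$ and exactly one of $\theta_k,\hat\theta_k$ is zero, then $|\hat\theta_k-\theta_k|+|\hat c_k-c_k|$ is at least the margin of $k$.*

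*Proof.* We have $\hat c-c=\Delta-\Gamma(\hat\theta-\theta)$, and (2.2) gives $\langle\hat c-c,\hat\theta-\theta\rangle\ge0$. Both bounds follow. The last claim is immediate from (2.2). ∎

### 2.2. Score matching paths

Let $\mathbf x$ be the $n\times m$ data matrix, and let $W=\mathbf x^T\mathbf x/n$.

**Example 1.** The *symmetric* Gaussian estimator $\hat K^\lambda$ of Lin et al. (2016) minimizes

$$\tfrac12\operatorname{tr}(KWK)-\operatorname{tr}(K)+\lambda\sum_{j\ne k}|K_{jk}|$$

over symmetric matrices. The loss is also known as the D-trace loss (Zhang and Zou, 2014). In the standard orthonormal basis $(E_e)$ of the symmetric matrices, this is (2.1) with $\Gamma=\mathcal L_W$, $g=I$ and weights $\sqrt2$.

**Example 2.** Without the symmetry constraint, the block-diagonal loss with $\Gamma=I\otimes W$ splits into one problem for each node; compare Liu and Luo (2015). The problem for node $j$ is to minimize $\frac12\theta^TW\theta-\theta_j+\lambda\|\theta_{-j}\|_1$.

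Let $y$ be column $j$ of $\mathbf x$, and let $X$ hold the other $p=m-1$ columns. For $t>0$ define

$$\beta(t)=\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+t^{-1}\|\beta\|_1,\qquad u(t)=t\,\{y-X\beta(t)\}.\tag{2.4}$$

A minimizer for node $j$ has negative objective value, so $\theta_j>0$. Comparing KKT conditions then shows that the minimizers are exactly

$$\theta_j=\frac{nt}{y^Tu(t)},\qquad\theta_{-j}=-\theta_j\beta(t),\qquad\text{with }\ \lambda=\frac1{y^Tu(t)}.$$

This *nodewise path* visits the same active sets as the lasso path (2.4), which is the path used in neighborhood selection (Meinshausen and Bühlmann, 2006). We count its steps in the parameter $t$. This remains meaningful when $n<m$, where the score matching problem can have several minimizers or none.

For data with a joint density, $\beta(t)$ is almost surely unique and its active columns $X_S$ are linearly independent (Tibshirani, 2013). Let $\Pi$ be the projection onto the orthogonal complement of these columns, and let $s=\operatorname{sign}\beta_S$. The KKT conditions give

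$$u=t\,\Pi y+u_0,\qquad u_0=X_S(X_S^TX_S)^{-1}s,\qquad t\,\frac{du}{dt}=\Pi u.\tag{2.5}$$

The vector $u$ is the projection of $ty$ onto $\{v:\|X^Tv\|_\infty\le1\}$, so $0<\|u\|\le t\|y\|$. If $P_X$ is the projection onto the column space of $X$, then

$$\|u_0\|\le\|P_Xu\|\le R:=\sqrt p\,\|X^+\|.\tag{2.6}$$

**Example 3.** For truncated Gaussians, normal conditionals and other exponential families, $\ell_1$-regularized score matching has the form (2.1), with or without symmetry constraints. If $\Gamma$ is singular, the objective can be unbounded below. Yu, Drton and Shojaie (2019) resolve this by inflating the diagonal of $\Gamma$, which makes it positive definite.

## 3. Theory

### 3.1. Setup and notation

In Theorems 1–3, the rows of $\mathbf x$ are i.i.d. $N(0,\Sigma)$ and $m\ge2$. Multiplying all data by a constant does not change the number of steps, so we assume that

$$I\preceq\Sigma\preceq\kappa I.$$

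The conditional independence graph is arbitrary. Let $N_j$ be the number of steps in the entire path for node $j$. Let $N_{\rm sym}$ be the number of steps in the symmetric path. Let $N_{\rm sym}(\delta)$ count those steps at which $\hat K^\lambda\succeq\delta I$, so that the estimate is a valid precision matrix.

### 3.2. Main results

**Theorem 1.** *For all $n$, $m$, $\Sigma$ and $j$,*

$$\mathbb E\,N_j\le C\sqrt{\kappa\,n\min(n,m)}\;\log^3(nm\kappa).$$

*Equivalently, the bound holds for the entire lasso path whenever the response and the $m-1$ predictors are centered and jointly Gaussian with condition number $\kappa$.*

The final active set almost surely has $\min(n,m-1)$ elements, so $N_j\ge\min(n,m-1)$. Thus, for $m\ge n$ and bounded $\kappa$, Theorem 1 is sharp up to logarithms for every $\Sigma$.

**Theorem 2.** *Suppose $n\ge4m$ and $0<\delta\le1$. The event $\mathcal G=\{I/16\preceq W\preceq4\kappa I\}$ has probability at least $1-2e^{-n/32}$, and*

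$$\mathbb E\big[N_{\rm sym}(\delta)\,1_{\mathcal G}\big]\le C\,\frac{\kappa^3}{\delta}\;m^{3/2}n^{1/2}\log m.$$

Both bounds grow with $n$ even when the number of parameters is fixed. The next theorem shows that such growth does occur.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds whenever $n\ge C$ and $3\log n\le m\le n/\log^Cn$.*

*(a) For some $\Sigma$ with $\kappa\le\log^Cn$, with probability at least $1-2e^{-m}$,*

$$\sum_{j=1}^mN_j\ge\frac{m^{3/2}n^{1/2}}{\log^Cn}.$$

*(b) For some $\Sigma$ with $\kappa\le\log^Cn$, the same lower bound holds for $N_{\rm sym}$ with the same probability. If $n\ge m^2\log^Cn$, it holds for $N_{\rm sym}(\delta)$ with $\delta=\log^{-C}n$.*

The proofs of Theorems 1 and 3 also yield a smoothed analysis of the lasso.

**Corollary 1.** *Take any $n\times p$ design and any response such that the response and all columns have norm at most one. Add independent $N(0,\sigma^2)$ noise to every entry of both, where $0<\sigma\le1/2$. Then the number $N$ of steps in the entire lasso path satisfies*

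$$\mathbb E\,N\le C\,\frac{\min(n,p)}{\sigma}\,\log^2\frac{np}{\sigma}.$$

*For every sufficiently small $\sigma$, there is an instance with $n=p\le C\log(1/\sigma)$ and $\mathbb E\,N\ge\sigma^{-1}\log^{-C}(1/\sigma)$.*

The optimal power of $1/\sigma$ is therefore one. The upper bound also covers $p>n$, where it is only polylogarithmic in $p$.

### 3.3. Random penalty weights

Our last result makes no assumption about the data. It applies to every family in Example 3, including symmetric estimates with $n<m$. The randomness comes from the weights, as in the randomized lasso that Meinshausen and Bühlmann (2010) proposed for variable selection.

**Theorem 4.** *Fix $\Gamma\succ0$, $g$, and $0<\epsilon\le1/4$. Let the $w_k$ be independent with distribution function $F(a)=a^{1/\epsilon}/(1+a^{1/\epsilon})$, $a>0$. Let $s(\lambda)$ be the expected number of nonzero penalized coordinates of $\hat\theta^\lambda$. Let $N$ count the steps at $\lambda>\lambda_0$, where $\lambda_0>0$. Then*

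$$\text{(a)}\qquad\mathbb E\,N\le\frac{3\sqrt{\|\Gamma\|\,\|\Gamma^{-1}\|}}{\epsilon}\int_{\lambda_0}^\infty s(\lambda)\,\frac{d\lambda}\lambda,$$

*and, with $\bar s=\sup_{\lambda>\lambda_0}s(\lambda)$,*

$$\text{(b)}\qquad\mathbb E\,N\le\frac1\epsilon\int_{\lambda_0}^\infty s(\lambda)\,\frac{d\lambda}\lambda+\frac1\epsilon\bigg(\frac{\bar s\,\|\Gamma\|}{\lambda_0}\;\mathbb E\sum_{k\in\mathcal E}w_k|\hat\theta^{\lambda_0}_k|\bigg)^{1/2}.$$

In a graphical model, bound (a) is proportional to the number of selected edges and has no factor $\sqrt{n/m}$. Bound (b) does not involve the smallest eigenvalue of $\Gamma$.

Little randomization is needed. With probability at least $1-2/|\mathcal E|$, all weights are within a factor $|\mathcal E|^{2\epsilon}$ of one. Taking $\epsilon$ to be a small multiple of $1/\log|\mathcal E|$ therefore changes each weight by only a small percentage.

## 4. Proofs

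### 4.1. Proof of Theorem 1

We use the notation of Example 2 and put $r=\min(n,p)$. Since $\Sigma\succeq I$, we may write

$$(X,y)=(X^0,y^0)+(Z,\varepsilon),\qquad\mathbb E\|(X^0,y^0)\|_F^4\le D^4,\qquad D\ge3np,\tag{4.1}$$

where $(Z,\varepsilon)$ has i.i.d. $N(0,1)$ entries and is independent of $(X^0,y^0)$. We can take $D=3nm\kappa$. Let $L=\log D$. Parts (i)–(iii) below use only (4.1).

**(i) A counting formula.** Fix $k$, and let $\mathcal F_k$ be generated by $X^0$, $y^0$, $y$ and the columns of $X$ other than $X_k$. In parts (i)–(iii), the symbols $u,u_0,\Pi,R$ refer to the lasso *without column $k$*. They are $\mathcal F_k$-measurable.

By Lemma 1, coordinate $k$ is active exactly when $|X_k^Tu(t)|>1$. Given $\mathcal F_k$, the process $X_k^Tu(t)$ is Gaussian with variance $\|u(t)\|^2>0$, and it is linear on each of finitely many fixed intervals. Almost surely it differs from $\pm1$ at their endpoints. The steps of $k$ are therefore its crossings of the levels $\pm1$. Define

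$$b_\pm=\frac{\pm1-u^TX_k^0}{\|u\|},\qquad X_k^\pm=X_k+\frac{\pm1-X_k^Tu}{\|u\|^2}\,u=X_k^0+b_\pm\frac u{\|u\|}+Z_k^\perp,$$

where $Z_k^\perp$ is the part of $Z_k$ orthogonal to $u$. Given $\mathcal F_k$, the vector $X_k^\pm$ is independent of $X_k^Tu$. Its law is that of $X_k$ conditioned on $X_k^Tu=\pm1$.

Rice's formula gives the expected number of crossings as the integral of the density at the level times the conditional mean speed (Azaïs and Wschebor, 2009, Chapter 3). Applying it on each interval and using (2.5), we get

$$\mathbb E\,N_j=\sum_k\int_0^\infty\rho_k(t)\,\frac{dt}t,\qquad\rho_k(t)=\sum_\pm\mathbb E\bigg[\frac{\varphi(b_\pm)}{\|u\|}\,\big|\langle X_k^\pm,\Pi u\rangle\big|\bigg].\tag{4.2}$$

The second expression for $X_k^\pm$ shows that $\mathbb E[\varphi(b_\pm)\|X_k^\pm\|^4]\le D^C$ and that

$$\mathbb E\big(|\langle X_k^\pm,\Pi u\rangle|\ \big|\ \mathcal F_k\big)\le(\|X_k^0\|+|b_\pm|+1)\,\|u\|.\tag{4.3}$$

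**(ii) The two ends of the path.** We claim that

$$\rho_k(t)\le D^C\min(t,\,t^{-1/8}).\tag{4.4}$$

Since $1=|\langle X_k^\pm,u\rangle|\le t\|y\|\,\|X_k^\pm\|$, we have

$$\rho_k(t)\le t\sum_\pm\mathbb E\big[\varphi(b_\pm)\|X_k^\pm\|^2\|y\|\big]\le D^Ct.$$

Now let $t\ge1$, and define

$$\mathcal B=\{R>t^{1/4}\}\cup\{0<\|\Pi y\|<t^{-1/2}\}.$$

If $\Pi y=0$, then $\Pi u=0$ and there is no contribution to $\rho_k(t)$. Otherwise, outside $\mathcal B$ we have $\|u\|\ge t\|\Pi y\|\ge t^{1/2}$ and

$$|\langle X_k^\pm,\Pi u\rangle|=|\pm1-\langle X_k^\pm,u_0\rangle|\le1+t^{1/4}\|X_k^\pm\|.$$

So the complement of $\mathcal B$ contributes at most $D^Ct^{-1/4}$. By Cauchy–Schwarz, $\mathcal B$ contributes at most $D^C\Pr(\mathcal B)^{1/2}$.

It remains to bound $\Pr(\mathcal B)$. Lemma A.2, applied to a largest square submatrix of the design, gives $\Pr(R>t^{1/4})\le D^Ct^{-1/4}$. For the second event in $\mathcal B$ there are two cases.

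- If $p-1<n$, choose a unit vector $e$ orthogonal to the $p-1$ columns. Then $\|\Pi y\|\ge|e^Ty|$, and $\Pr(|e^Ty|<t^{-1/2})\le t^{-1/2}$.
- If $p-1\ge n$, then $\|u\|\le R$. The map $y\mapsto u$ is Lipschitz, with Jacobian $t\Pi$ almost everywhere (Tibshirani and Taylor, 2012). Conditionally on the design and $y^0$, Gaussian integration by parts gives $t\,\mathbb E\operatorname{rank}\Pi=\mathbb E\,\varepsilon^Tu\le\sqrt n\,R$. Hence $\Pr(\Pi\ne0,\ R\le t^{1/4})\le\sqrt n\,t^{-3/4}$.

This proves (4.4). With $T=D^{C}$ for a large enough $C$, it follows that

$$\mathbb E\,N_j\le1+CL\sup_{1/T\le t\le T}\ \sum_k\rho_k(t).\tag{4.5}$$

We fix $t\in[1/T,T]$ from now on.

**(iii) The density at the threshold.** Let $B=C\sqrt L\ge2$, with $C$ large. By (4.3), the terms with $|b_\pm|>B$ contribute at most one to $\sum_k\rho_k(t)$.

Let $S$ be the active set of the full lasso, and let $\pi_k=\Pr(k\in S\mid\mathcal F_k)$. Then $1-\pi_k$ is the standard normal probability of $[b_-,b_+]$, an interval of length $2/\|u\|$. Also, $\sum_k\mathbb E\,\pi_k=\mathbb E|S|\le r$.

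If $|b_\pm|\le B$, then $\varphi\ge e^{-3/2}\varphi(b_\pm)$ within distance $1/B$ of $b_\pm$. Integrating $\varphi$ on each side of $b_\pm$ gives

$$\varphi(b_\pm)\le CB\,\pi_k,\qquad\varphi(b_\pm)\le C(B+\|u\|)(1-\pi_k).\tag{4.6}$$

One of $\pi_k$ and $1-\pi_k$ is at least $1/2$. Therefore

$$\frac{\varphi(b_\pm)}{\|u\|}\le C\Big(1+\frac B{\|u\|}\Big)\pi_k(1-\pi_k).\tag{4.7}$$

**(iv) Returning to a single path.** Insert (4.7) into (4.2). Given $\mathcal F_k$, the event $\{k\notin S\}$ is independent of $X_k^\pm$. We may thus replace the factor $1-\pi_k$ by the indicator of this event. On this event, Lemma 1 shows that $u$ and $\Pi$ are those of the full lasso. In particular, they are the same for all $k\notin S$. Moreover,

$$|\langle X_k^\pm,\Pi u\rangle|\le|X_k^T\Pi u|+|\pm1-X_k^Tu|.$$

A standard normal variable conditioned on an interval has mean distance at most $|b|+1$ from an endpoint $b$. Given $\mathcal F_k$ and $k\notin S$, the last term therefore has mean at most $\min\{2,(B+1)\|u\|\}$ when $|b_\pm|\le B$. Its total contribution is at most $CB^2\sum_k\mathbb E\,\pi_k\le CB^2r$.

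From here on, $u,\Pi,R$ refer to the full lasso. We have shown that

$$\sum_k\rho_k(t)\le CB^2r+C\,\mathbb E\,V,\qquad V=\Big(1+\frac B{\|u\|}\Big)\sum_{k\notin S}\pi_k\,|X_k^T\Pi u|.\tag{4.8}$$

**(v) Three likely events.** Since $V\le p\|X\|(T\|y\|+B)$, we have $\mathbb E\,V^2\le D^C$. Events of probability at most $D^{-C}$, with $C$ large enough, can therefore be ignored. Let $M=\min(p,\lceil CnL\rceil)$. Outside such an event,

$$\sum_{k\notin S}\pi_k\le M,\tag{4.9}$$

$$\max_{|J|=M}\|X_J\|\le C\sqrt\kappa\,\big(\sqrt n+\sqrt{ML}\big),\tag{4.10}$$

$$\|\Pi X_{S^c}\|\le C\sqrt\kappa\,\big(\sqrt{(n-p)_+}+\sqrt{qL}\big),\qquad q:=p-|S|.\tag{4.11}$$

For (4.9) we use a sampling argument in the style of Clarkson (1987). Fix a candidate signed set $(S,s)$ with $|S|\le n$. The vector $u$ defined by (2.5) depends only on $y$ and $X_S$. Given $(X^0,y,X_S)$, the events $|X_k^Tu|\le1$ for $k\notin S$ are independent. Write their probabilities as $1-\pi_k$; this agrees with the earlier definition whenever $(S,s)$ is the true signed active set. All these events occur with probability at most $\exp(-\sum_{k\notin S}\pi_k)$. A union bound over at most $(2p+1)^n$ signed sets proves (4.9).

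Bound (4.10) follows from Lemma A.1 and a union bound over at most $p^M$ sets.

For (4.11), fix $S$ and condition on $X_S$ alone. The conditional mean of each other column lies in the span of $X_S$, so $\Pi$ removes it. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi X_{S^c}$ has $n-p+q$ independent centered Gaussian rows, with covariance at most $\kappa I$. Apply Lemma A.1 and a union bound over the at most $p^q$ complements of each size $q\ge1$.

**(vi) Summation.** Assume (4.9)–(4.11). We have $V\le V_1+V_2$, where

$$V_1=2B\sum_{k\notin S}\pi_k\frac{|X_k^T\Pi u|}{\|u\|},\qquad V_2=1\{\|u\|>B\}\sum_{k\notin S}|X_k^T\Pi u|.$$

The weights $\pi_k$ lie in $[0,1]$ and sum to at most $M$. The weighted sum in $V_1$ is therefore at most the sum of the $M$ largest unweighted terms. Since $M\le CrL$,

$$V_1\le2B\sqrt M\max_{|J|=M}\|X_J\|\le C\sqrt{\kappa nr}\,L^2.$$

For $k\notin S$ we have $1-\pi_k\le1/\|u\|$. If $V_2>0$, then $\pi_k\ge1/2$ for all such $k$, and (4.9) gives $q\le2M$. Hence $V_2=0$ unless $p\le CrL$.

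Next, $X_{S^c}^T\Pi u=X_{S^c}^T\Pi P_Xu$ and $\|P_Xu\|\le\min(\|u\|,R)$. By Cauchy–Schwarz and (4.11),

$$V_2\le C\sqrt{\kappa L}\;q\|u\|+C\sqrt{\kappa(n-p)_+}\,\sqrt{q\|u\|}\,\sqrt R.$$

Let $u^{(k)}$ denote the vector $u$ for the lasso without column $k$. By Lemma 1,

$$\mathbb E\,[\,q\|u\|\,]=\sum_k\mathbb E\big[\|u^{(k)}\|(1-\pi_k)\big]\le p.$$

If $n>p$, then Lemma A.3 and $\Sigma\succeq I$ give $\mathbb E\,R\le C\sqrt{np}/(n-p)$. Another application of Cauchy–Schwarz bounds the contribution of $V_2$ by

$$C\sqrt\kappa\,rL^{3/2}+C\sqrt{\kappa nr}.$$

Thus (4.8) is at most $C\sqrt{\kappa nr}\,L^2$, and (4.5) completes the proof. ∎

### 4.2. Proof of Theorem 2

The probability of $\mathcal G$ follows from Lemma A.1. Let $\theta_e$ be the coordinates of $K=\hat K^\lambda$ in the basis $(E_e)$, and let $v=d\hat K^\lambda/d\lambda$. Define

$$\mathcal G_0=\{K\succeq\tfrac\delta2I,\ \tfrac1{16}I\preceq W\preceq4\kappa I\},\qquad\mathcal G_1=\{K\succeq\tfrac\delta4I,\ \tfrac1{32}I\preceq W\preceq8\kappa I\}.$$

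On one side of a step of $e$, the coordinate $\theta_e$ moves linearly away from zero. Hence

$$N_{\rm sym}(\delta)1_{\mathcal G}\le\liminf_{a\downarrow0}\ \sum_{e\in\mathcal E}\frac1a\int_0^\infty|v_e|\,1\{0<|\theta_e|<a\}\,1_{\mathcal G_0}\,d\lambda.\tag{4.12}$$

We bound the expectation of the integrand for fixed $\lambda$, uniformly in $a$.

**(i) A change of variables.** The residual satisfies $c=I-\mathcal L_WK=I-\mathcal L_KW$. If $K\succ0$, we can therefore recover $W$ as

$$W=\mathcal L_K^{-1}(I-c).$$

Fix a signed active set, which determines $c_S$. Use $(\theta_S,c_{S^c})$ as coordinates on the open *cell* on which $\theta$ has the prescribed signs, the inactive constraints in (2.2) are strict, and $K,W\succ0$. Since the minimizer is unique, the map from the union of all cells to $W$ is injective. Points at which an inactive constraint is tight map to a null set.

Differentiating gives $\mathcal L_K\,dW=-\mathcal L_W\,dK-dc$. As a function of $(d\theta_S,dc_{S^c})$, the right side is block triangular, with diagonal blocks $-\Gamma_{SS}$ and $-I$. On each cell, the new coordinates thus have density

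$$f=\psi(W)\,\frac{\det\Gamma_{SS}}{\det\mathcal L_K},\qquad\psi(W)\propto(\det W)^{(n-m-1)/2}e^{-n\operatorname{tr}(\Sigma^{-1}W)/2},$$

where $\psi$ is the Wishart density of $W$.

**(ii) Moving one coordinate.** For $e\in S\cap\mathcal E$, let $\partial_e$ be the partial derivative with respect to $\theta_e$ in these coordinates. Then

$$\partial_eW=\mathcal TE_e,\qquad\mathcal T=-\mathcal L_K^{-1}\mathcal L_W,\qquad\|\mathcal T\|\le32\kappa/\delta\ \text{ on }\mathcal G_1.$$

Starting in $\mathcal G_0$, we can increase $|\theta_e|$ by $\eta=\delta/(1024\kappa)$ without leaving $\mathcal G_1$ or the cell.

Every smooth function $\chi$ satisfies $|\chi(0)|\le\int_0^\eta(|\chi|/\eta+|\chi'|)$. Apply this to $fv_e$ along such a segment, and enlarge the range of integration to the part of the coordinate line that lies in the cell and in $\mathcal G_1$. Then integrate over the starting point and the other coordinates, and sum over the cells. This gives

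$$\frac1a\,\mathbb E\big[|v_e|1\{0<|\theta_e|<a\}1_{\mathcal G_0}\big]\le\mathbb E\Big[1_{\mathcal G_1}1\{e\in S\}\Big(\frac{|v_e|}\eta+|v_e|\,|\partial_e\log f|+|\partial_ev_e|\Big)\Big].\tag{4.13}$$

**(iii) Summing over edges.** We work on $\mathcal G_1$. For the first term, $\sum_e|v_e|\le m\|v\|_F$.

For the second term, we bound the gradient of each factor of $f$. We have

$$\|\nabla\log\psi\|_F=\big\|\tfrac n2(W^{-1}-\Sigma^{-1})-\tfrac{m+1}2W^{-1}\big\|_F\le Cn\|W-\Sigma\|_F+Cm^{3/2}.$$

The derivative of $W\mapsto\log\det\Gamma_{SS}$ in a direction $A$ is $\operatorname{tr}\{\Gamma_{SS}^{-1}(\mathcal L_A)_{SS}\}$. Its absolute value is at most $\|\Gamma_{SS}^{-1}\|_F\|\mathcal L_A\|_F\le Cm^{3/2}\|A\|_F$. In the same way, the gradient of $K\mapsto\log\det\mathcal L_K$ has norm at most $Cm^{3/2}/\delta$. Since the $E_e$ are orthonormal,

$$\Big(\sum_e(\partial_e\log f)^2\Big)^{1/2}\le\frac{C\kappa}\delta\big(n\|W-\Sigma\|_F+m^{3/2}\big).$$

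For the third term, differentiating (2.3) gives $\partial_ev_S=-\Gamma_{SS}^{-1}(\mathcal L_v\mathcal TE_e)_S$. The numbers $\partial_ev_e$ are thus diagonal entries of a single operator, whose Frobenius norm is at most $C(\kappa/\delta)\sqrt m\|v\|_F$. There are at most $m^2$ of them, so

$$\sum_e|\partial_ev_e|\le C(\kappa/\delta)\,m^{3/2}\|v\|_F.$$

Finally, $\mathbb E\|W-\Sigma\|_F^2\le2\kappa^2m^2/n$. The sum of (4.13) over $e$ is therefore at most

$$C\kappa^2\delta^{-1}m\sqrt n\ \sup_{\mathcal G_1}\|v\|_F.\tag{4.14}$$

**(iv) Integrating over $\lambda$.** Comparing the objective at $K$ with its value at zero gives $\|K\|_F\le C\sqrt m$ on $\mathcal G_1$. Hence $\|c\|_F\le C\kappa\sqrt m$. Each active edge has residual at least $\lambda$ in absolute value, so there are at most $C\kappa^2m/\lambda^2$ active edges. By (2.3),

$$\|v\|_F\le C\min\big(m,\ \kappa\sqrt m/\lambda\big)\,1\{\lambda\le C\kappa\sqrt m\}.$$

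The integral of this bound is at most $C\kappa\sqrt m\log m$. The theorem follows from (4.12), (4.14) and Fatou's lemma. ∎

### 4.3. Proof of Theorem 3

We first construct a small lasso problem whose number of steps is inversely proportional to its margins.

**Lemma 3.** *For each integer $h\ge2$ there are $\Gamma_0\succ0$ and $g_0$, of dimension $2h+1$, with $\|\Gamma_0\|,\|\Gamma_0^{-1}\|,\|g_0\|\le h^C$ and the following property. When all coordinates are penalized, there are $2^h$ values $\lambda=\ell\in[140,260]$ at which the minimizers of (2.1) have distinct supports. At each of these values, $\theta\ge0$, $c\ge0$, and all margins are at least $2^{-h}$.*

*Proof.* Put $\eta=1/h$, $R_h=2$ and $f_h=1$. For $l=h,\dots,1$, let

$$R_{l-1}=2(1+\eta)^2R_l+2,\qquad f_{l-1}=(1+\eta)R_l+1.$$

Then $R_0\le4e^22^h<30\cdot2^h$. Introduce variables $\theta_{l,\pm}\ge0$ for $1\le l\le h$. Write $P_l=\theta_{l,+}+\theta_{l,-}$, $M_l=\theta_{l,+}-\theta_{l,-}$ and $M_{h+1}=0$. For real $x$, define

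$$\Phi_x(\theta)=\frac{(M_1+x)^2}{2\eta}+\sum_{l=1}^h\Big\{\frac{(P_l-M_{l+1}-f_l)^2}{2\eta}+f_{l-1}M_l\Big\}+\frac\eta2\|\theta\|^2.$$

With $v_0=-(M_1+x)/\eta$ and $v_l=(P_l-M_{l+1}-f_l)/\eta$, its partial derivatives are

$$\partial_{l,\pm}\Phi_x=v_l\mp(v_{l-1}-f_{l-1})+\eta\theta_{l,\pm}.$$

Choose any signs $s_1,\dots,s_h$. Starting from $v_h=1$ and $P_h=1+\eta$, set

$$v_{l-1}=f_{l-1}+s_l(v_l+\eta P_l)\quad(l\ge1),\qquad P_{l-1}=f_{l-1}+\eta v_{l-1}+s_lP_l\quad(l\ge2).$$

By downward induction, $v_l$ and $P_l$ lie in $[1,R_l]$. Put $\theta_{l,s_l}=P_l$, $\theta_{l,-s_l}=0$ and $x=-\eta v_0-s_1P_1$. These values are consistent with the definitions of $v_l$ above, and

$$\partial_{l,s_l}\Phi_x=0,\qquad\partial_{l,-s_l}\Phi_x=2v_l+\eta P_l\in[2,3R_l].$$

Now divide $\theta$, $x$ and all $f_l$ by $2^h$, and write $\nabla\Phi_x=A\theta-a_0-xa_1$. The eigenvalues of $A$ lie in $[1/h,5h]$, and $\|a_0\|,\|a_1\|\le h^C$. Each sign vector gives a point $\theta\ge0$ with its own support, at some $|x|\le60$. For every $k$, one of $\theta_k$ and $\partial_k\Phi_x$ is zero and the other lies in $[2^{-h},90]$.

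To obtain a lasso problem, we add one coordinate that is active at all these points. Let $z=\mathbf 1+a_1$ and $\gamma=261+90\|z\|_1$, and put

$$\Gamma_0=\begin{pmatrix}1&z^T\\z&A+zz^T\end{pmatrix},\qquad g_0=\begin{pmatrix}\gamma\\ \gamma z+a_0-200a_1\end{pmatrix}.$$

Take $\ell=200+x$ and $\theta_0=\gamma-\ell-z^T\theta\ge1$. The residual of $(\theta_0,\theta)$ is $(\ell,\ \ell\mathbf 1-\nabla\Phi_x(\theta))$. This satisfies (2.2) with the claimed signs and margins. The norm bounds hold because $A$ is the Schur complement of the first entry of $\Gamma_0$. ∎

**The model.** Let $h$ be the largest integer with $4^h\le n/(m\log^{C_1}n)$, where $C_1$ is a large constant. The assumptions give $2\le h\le\log n$ and $2h+3\le m$. Let $J$ be the largest power of two with $J(2h+3)\le m$. Let $H$ be a $J\times J$ orthogonal matrix with entries $\pm J^{-1/2}$.

Let $(U_a,V_a)$, $a=1,\dots,J$, be independent centered Gaussian vectors, with $U_a$ scalar and covariance

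$$\Sigma_0=\begin{pmatrix}\alpha&b^T\\b&G\end{pmatrix}.$$

Our $m$ variables are the coordinates of $Y=HU$ and of $V_1,\dots,V_J$, padded with independent standard normal variables. In both parts of the proof, the eigenvalues of $\Sigma_0$ will lie in $[h^{-C},h^C]$. The same then holds for $\Sigma$, and rescaling to $\Sigma\succeq I$ at the end changes only powers of $h$.

By Lemma A.1, with probability at least $1-2e^{-m}$,

$$\|W-\Sigma\|\le h^C\sqrt{m/n},\qquad\|W\|,\ \|W^{-1}\|\le h^C.\tag{4.15}$$

We assume (4.15) below.

**Proof of (a).** Take $G=\Gamma_0$, $b=g_0$ and $\alpha=1+g_0^T\Gamma_0^{-1}g_0$. Consider the population lasso for $Y_i$ at $\lambda=\ell/\sqrt J$, with $(\ell,\theta,c)$ as in Lemma 3. Give $V_a$ the coefficient vector $H_{ia}\theta$, and give all other variables coefficient zero.

The residual in the coordinates of $V_a$ is $H_{ia}c$. It vanishes at the padding variables. It also vanishes at $Y_{i'}$ for $i'\ne i$, because the rows of $H$ are orthogonal. Thus (2.2) holds, with margins at least $2^{-h}/\sqrt J$.

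Apply Lemma 2 to the sample lasso, with its loss divided by $n$. By (4.15), $\|\Delta\|\le h^C\sqrt{m/n}$. The sample and population supports therefore differ in at most

$$h^C(m/n)\,4^hJ\le J/4$$

coordinates. At each of the $2^h$ values of $\ell$, at least $3J/4$ of the blocks $V_a$ have their population support.

A block that has its population support at $k$ of these values undergoes at least $k-1$ steps, because those supports are distinct. The path for $Y_i$ thus has at least $J(\frac34 2^h-1)\ge J2^{h-1}$ steps. Summing over $i$ gives $J^22^{h-1}\ge m^{3/2}n^{1/2}/\log^Cn$.

**Proof of (b).** Here the entries of $K$ within each block $V_a$ also vary with $\lambda$. We arrange for them to stay positive, and then compensate for their effect exactly.

Let $\alpha$ be the smallest eigenvalue of $\Gamma_0$, let $G_1=2\Gamma_0-\alpha I$, and let $\beta=1+1/\alpha$. For a small $\zeta=h^{-C}$, define $G_0$ by

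$$G_0^{-1}=\begin{pmatrix}G_1^{-1}+\beta\mathbf 1\mathbf 1^T&\beta\mathbf 1/\zeta\\ \beta\mathbf 1^T/\zeta&\beta/\zeta^2\end{pmatrix}.$$

All entries of $G_0^{-1}$ are at least one. The upper left block of $G_0$ is $G_1$, and its upper right block is $-\zeta G_1\mathbf 1$. Replace $\Gamma_0$ by $(G_0+\alpha I)/2$ and $g_0$ by $(g_0,0)$. The solutions in Lemma 3 remain solutions after a zero is appended, since the new coordinate has residual at most one in absolute value.

For a vector $\vartheta$, write $\operatorname{sym}(b\vartheta^T)=(b\vartheta^T+\vartheta b^T)/2$. Let $O=\mathbf 1\mathbf 1^T-I$, and consider

$$K_0=\begin{pmatrix}(1+b^T\vartheta)/\alpha&-\vartheta^T\\-\vartheta&Q\end{pmatrix},\qquad Q=G^{-1}+\mathcal L_G^{-1}\{\operatorname{sym}(b\vartheta^T)-\lambda O\}.$$

Direct multiplication shows that the residual $I-\mathcal L_{\Sigma_0}K_0$ has first diagonal entry zero and lower right block $\lambda O$. Its lower left block is $-(\tilde g-\tilde\Gamma\vartheta-\sqrt J\lambda\nu)$, where

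$$\tilde g=\tfrac12(G^{-1}+\alpha^{-1}I)b,\qquad\tilde\Gamma=\tfrac12\big(G+\alpha I-bb^T/\alpha-T\big),\qquad\nu=\frac{\mathcal L_G^{-1}(O)\,b}{2\sqrt J}.$$

Here $T$ is defined by $T\vartheta=\mathcal L_G^{-1}\{\operatorname{sym}(b\vartheta^T)\}b$. It is symmetric because $\mathcal L_G$ is self-adjoint.

Put $\Lambda=\operatorname{diag}(\mathbf 1+\nu)$. Let $\epsilon=h^{-C_2}$, where $C_2$ is large compared with the exponents that bound $\Gamma_0$, $g_0$, $G_0$ and $G_0^{-1}$. We choose $(G,b)$ so that

$$\tilde\Gamma=\Lambda\Gamma_0\Lambda,\qquad\tilde g=\epsilon\Lambda g_0.\tag{4.16}$$

These equations say that $(G,b)$ is a fixed point of the continuous map

$$(G,b)\mapsto\Big(2\Lambda\Gamma_0\Lambda-\alpha I+bb^T/\alpha+T,\ \ 2\epsilon(G^{-1}+\alpha^{-1}I)^{-1}\Lambda g_0\Big).$$

Consider the compact convex set on which $G$ is symmetric, $\|G-G_0\|\le\epsilon^{1/3}$ and $\|b\|\le\epsilon^{2/3}$. On this set, $\|\Lambda-I\|\le h^C\epsilon^{2/3}$. The first component of the map is within $h^C\epsilon^{2/3}$ of $G_0$, and the second has norm at most $h^C\epsilon$. These constants do not depend on $C_2$. The map therefore sends the set into itself, and Brouwer's theorem gives a solution of (4.16).

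For $(\ell,\theta,c)$ from Lemma 3, take $\lambda=\epsilon\ell/\sqrt J$ and $\vartheta=\epsilon\Lambda^{-1}\theta$. Then $Q$ is within $h^C\epsilon^{1/3}<1$ of $G_0^{-1}$, so all its entries are positive. By (4.16),

$$\tilde g-\tilde\Gamma\vartheta-\sqrt J\lambda\nu=\epsilon\{\ell\mathbf 1-\Lambda(\ell\mathbf 1-c)\}.$$

An entry of this vector equals $\epsilon\ell$ where $\theta_k>0$. Elsewhere its absolute value is at most $\epsilon(\ell-2^{-h-1})$.

Form $K$ from $J$ diagonal copies of $K_0$ by the rotation $Y=HU$, with the identity on the padding variables. Its entries between $Y_i$ and $V_a$ are $-H_{ia}\vartheta$, and the residual transforms in the same way. Since $|H_{ia}|\epsilon\ell=\lambda$, the matrix $K$ satisfies the population KKT conditions. The margins in each of the $J^2$ groups $(i,a)$ are at least $\epsilon2^{-h-1}/\sqrt J$.

In Lemma 2 we now have

$$\|\Delta\|_F=\|\mathcal L_{\Sigma-W}K\|_F\le h^Cm/\sqrt n.$$

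At most $h^C(m^2/n)4^hJ\le J^2/4$ groups therefore have a sample support that differs from the population support. Counting as in (a) gives at least $J^22^{h-1}$ steps, all at $\lambda\le260\epsilon/\sqrt J$.

It remains to check positive definiteness when $n\ge m^2\log^Cn$. For any $\lambda\le260\epsilon/\sqrt J$, the population minimizer arises in the same way from a matrix $K_0$. This matrix solves the problem for $\Sigma_0$ with penalty $\sqrt J\lambda$ on the off-diagonal entries of the first row and column, and $\lambda$ on the other off-diagonal entries. Its residual has entries of size at most $260\epsilon$, so $\|K_0-\Sigma_0^{-1}\|\le h^C\epsilon$. The population minimizer thus has all eigenvalues at least $h^{-C}$. By Lemma 2, $\hat K^\lambda$ is within $h^Cm/\sqrt n$ of it. Hence $\hat K^\lambda\succeq(\log^{-C}n)I$ at every step that we counted. ∎

### 4.4. Proof of Corollary 1

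Divide the data by $\sigma$. Then (4.1) holds with $D=3np/\sigma$ and $\|X_k^0\|\le1/\sigma$. By (4.3) and the first inequality in (4.6),

$$\sum_k\rho_k(t)\le1+CB(\sigma^{-1}+B+1)\sum_k\mathbb E\,\pi_k\le CL\min(n,p)/\sigma.$$

The upper bound follows from (4.5).

For the lower bound, take the design $\Gamma_0^{1/2}$ and the response $\Gamma_0^{-1/2}g_0$ from Lemma 3. Multiply both by a factor $h^{-C}$ that makes all the norms at most one. With probability at least $1/2$, the noise has Frobenius norm at most $Ch\sigma$. On this event, Lemma 2 shows that all $2^h$ supports are preserved, provided that $\sigma\le2^{-h}h^{-C}$. Choose the largest such $h$. ∎

### 4.5. Proof of Theorem 4

In the notation of Lemma 1, put $a_k(\lambda)=|c_k^{(k)}|/\lambda$. This function is independent of $w_k$, and it is continuous with finitely many monotone pieces. Coordinate $k$ is active exactly when $a_k(\lambda)>w_k$. In particular, $\mathbb E\sum_kF(a_k)=s(\lambda)$.

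Almost surely, the steps of $k$ are the solutions of $a_k(\lambda)=w_k$. Integrating over $w_k$ on each monotone piece gives

$$\mathbb E\,N=\sum_{k\in\mathcal E}\mathbb E\int_{\lambda_0}^\infty F'(a_k)\,|a_k'|\,d\lambda.$$

We have $aF'(a)=F(a)\{1-F(a)\}/\epsilon$. Given the other weights, $1-F(a_k)$ is the probability that $w_k>a_k$, so we may replace it by the indicator of this event. On this event the constrained path agrees locally with the full path. Writing $v=d\hat\theta^\lambda/d\lambda$, we then have

$$\lambda|a_k'|\le a_k+|(\Gamma v)_k|.$$

Since $F(a)\le a^2$, we have $F(a)/a\le\sqrt{F(a)}$. Cauchy–Schwarz now gives

$$\mathbb E\,N\le\frac1\epsilon\int_{\lambda_0}^\infty\Big\{s(\lambda)+\sqrt{s(\lambda)\,\|\Gamma\|\;\mathbb E\,v^T\Gamma v}\Big\}\frac{d\lambda}\lambda.\tag{4.17}$$

By (2.3), $v^T\Gamma v\le\|\Gamma^{-1}\|\sum_kw_k^2\,1\{w_k<a_k\}$. Conditioning on $w_k<a_k$ cannot increase the mean of $w_k^2$, and $\mathbb E\,w_k^2=2\pi\epsilon/\sin(2\pi\epsilon)\le\pi/2$. Hence

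$$\mathbb E\,v^T\Gamma v\le\tfrac\pi2\|\Gamma^{-1}\|\,s(\lambda),$$

which proves (a).

Equation (2.3) also shows that

$$v^T\Gamma v=-\frac d{d\lambda}\sum_{k\in\mathcal E}w_k|\hat\theta_k^\lambda|.$$

Apply Cauchy–Schwarz in $\lambda$ to the second term of (4.17), and use $\int_{\lambda_0}^\infty\lambda^{-2}d\lambda=1/\lambda_0$. This proves (b). ∎

## 5. Discussion

A piecewise linear solution path is useful only if it has a manageable number of steps. For well-conditioned Gaussian data, sampling noise ensures this for the nodewise estimator at every sample size. A larger sample has less noise and resolves more of the population path, which can be exponentially long. This is the source of the factor $\sqrt{n/m}$. Random penalty weights supply a perturbation that does not shrink with $n$.

Three questions remain open.

- **The symmetric path with equal weights.** Theorem 2 covers only the positive definite part of the path, and only when $n\ge4m$. Its proof inverts $\mathcal L_K$ and uses the density of $W$. Outside this range, our bounds for the symmetric estimator require the random weights of Theorem 4.
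- **Conditioning and logarithms.** We have not determined the best power of $\kappa$ or of the logarithms. The examples in Theorem 3 have a polylogarithmic condition number, and paths may be shorter when $\kappa$ is a fixed constant.
- **Non-Gaussian sampling.** It would be useful to know whether sampling noise alone gives nearly linear paths for truncated Gaussians and normal conditionals. Lemma 1 still applies there, but the Gaussian estimates (4.6) and (4.11) would need substitutes.

## Appendix A. Concentration results

Below, $G$ is an $a\times b$ matrix with i.i.d. $N(0,1)$ entries.

**Lemma A.1** (Davidson and Szarek, 2001). *For $x\ge0$, $\Pr(\|G\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}$. If $a\ge b$, the smallest singular value of $G$ is below $\sqrt a-\sqrt b-x$ with probability at most $e^{-x^2/2}$.*

**Lemma A.2** (Sankar et al., 2006). *If $a=b$ and $A$ is any fixed $a\times a$ matrix, then $\Pr(\|(A+G)^{-1}\|\ge x)\le2.35\sqrt a/x$ for all $x>0$.*

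**Lemma A.3** (Chen and Dongarra, 2005; Halko et al., 2011, Appendix A). *If $a>b$, then $\mathbb E\|G^+\|\le e\sqrt a/(a-b)$.*
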